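\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{Consumer Search with Chain Stores:\\ A Short Proof of the Equilibrium Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuniavsky (2012) described the reserve price equilibria of the Stahl search model in three theorems, covering equal sellers, several smallest chains, and a unique smallest chain. This paper proves all three by one short argument. The setting is unchanged: at least two sellers with zero cost and bounded prices serve unit-demand shoppers and searchers, and the searchers use a common reserve price. The main step shows that a single function, common to all sellers, is strictly decreasing. It follows that a seller who ever prices below the reserve price uses an interval that starts at the lowest price in the market. Who mixes, with which distribution and for what profit can then be read off directly. No regularity of mixed strategies is assumed. Equilibria without a reserve price are not treated.
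\end{abstract}

\section{Introduction}

Identical goods often sell at quite different prices, even in neighboring stores \cite{Sorensen}. The model of Stahl \cite{Stahl} gives a standard explanation. Some buyers see every price and others pay to search. Sellers are torn between attracting the former and charging more to the latter, so they randomize.

Kuniavsky \cite{Kun} asked what happens when sellers are chains of different sizes, so that a larger chain receives more searchers. His results, for equilibria in which the searchers share a reserve price, are as follows:
\begin{enumerate}
\item With equal sellers, at least two mix over the whole price range with a common distribution. Each of the others does the same, follows that distribution up to a cutoff, or always charges the reserve price.
\item With several smallest sellers, these behave as in the first case, and all larger sellers charge the reserve price.
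\item With a unique smallest seller, she competes against one or more of the second smallest, and she alone earns a higher profit per store.
\end{enumerate}

This paper gives a simpler proof of all three results. The proof in \cite{Kun} has ten lemmas in three appendices, not counting repeated ones. It rules out mass points and gaps, determines profits case by case, and then compares sellers in pairs. The proof below has three short lemmas, none of which distinguishes between the cases. The first two are compact forms of standard undercutting arguments. The third compares every seller with one decreasing function. It does not need to know that the distributions are continuous, who earns the higher profit per store, or how large that profit is. These facts come afterward, in a few lines each. The argument uses no densities or derivatives and relies on no outside result.

The equilibrium structure itself has a long history. Once prices above the reserve price are excluded, the sellers play the model of sales of Varian \cite{Varian} with unequal captive shares. The closest earlier work is by Baye, Kovenock and de Vries. They found the asymmetric equilibria of Varian's model in \cite{Tango}, and the analogous equilibria of the all-pay auction, with ties among valuations, in \cite{AllPay}. Unequal captive shares are studied in \cite{Nar} for two firms and in \cite{KK,MR} for many. The search model with two unequal sellers is in \cite{AY}. Related characterizations, for other patterns of price awareness, are in \cite{JR,AV}.

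Several ingredients below come from this literature. The arguments against ties, and for two active sellers at each price, are standard \cite{Tango,AllPay}. That all players but one earn only their guaranteed payoff is familiar from these papers and from \cite{Siegel}. The identity \eqref{identity}, and the statement that a seller who skips an interval does not resume, are used in \cite{AllPay,Kun}. The contribution here is the proof of that statement in Lemma \ref{interval}, and its use to obtain everything else. I have not seen the argument organized this way before.

Section \ref{model} sets up the model, states the result for equal sellers and proves the first lemma. Sections \ref{extended} and \ref{unique} state the results for unequal sellers. Section \ref{examples} gives a converse and an example, neither of which the proof needs, and Section \ref{discussion} discusses the argument. The appendix completes the proof of the three theorems.

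\section{Model}\label{model}

There are $n\ge2$ sellers of one good, produced at zero cost. Seller $i$ owns $n_i\ge1$ of the $N$ stores and posts one price $p_i\in[0,M]$ in all of them. Sellers choose independently, and a mixed strategy is any Borel distribution on $[0,M]$.

A unit mass of buyers each want one unit. A fraction $\mu\in(0,1)$ are shoppers, who buy at the lowest price. The rest are searchers. A searcher visits sellers one at a time, drawing among the unvisited ones in proportion to their numbers of stores. Each visit after the first costs $c>0$. The mass of searchers who start at seller $i$ is
\[
s_i=(1-\mu)\,n_i/N>0 .
\]
Sellers are numbered so that $s_1\le s_2\le\dots\le s_n$.

\subsection{Reserve Price and Game Structure}\label{structure}

The searchers share a reserve price $P_M\in(0,M]$. (A reserve price above $M$ induces the same behavior as $M$ and is identified with it.) A searcher accepts the first price that is at most $P_M$. If she finds none, she returns to a cheapest seller. When several sellers tie for the lowest price, each gets a positive share of the buyers concerned.

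A Nash equilibrium (NE) with reserve price $P_M$ is a profile in which each seller maximizes expected profit, given her rivals' strategies and this buyer behavior. In \cite{Kun} the reserve price must also be rational for the searchers. That requirement only removes equilibria, so the theorems below imply their counterparts there.

In a given NE, let $F_i$ be the distribution function of seller $i$, $S_i$ its closed support, and $\pi_i$ her profit. Define the left-continuous, nonincreasing functions
\[
G_i(p)=\Pr(p_i\ge p),\qquad \alpha_i(p)=\prod_{j\ne i}G_j(p),\qquad H(p)=\prod_jG_j(p).
\]
For every seller $i$,
\begin{equation}\label{identity}
\alpha_i(p)\,G_i(p)=H(p).
\end{equation}

\subsection{Results}

Put
\[
P_L=P_M\,\frac{s_2}{s_2+\mu}.
\]
A seller \emph{follows $F$ up to a cutoff} $t\in(P_L,P_M)$ if her distribution function equals $F$ on $[0,t]$ and her remaining mass, which is positive, lies at $P_M$. The three theorems are numbered as in \cite{Kun}.

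\begin{theorem}\label{equal}
Suppose all sellers have the same size, so that $P_L=P_M(1-\mu)/(1+(n-1)\mu)$. In every NE with reserve price $P_M$ there is a continuous distribution function $F$ with support $[P_L,P_M]$ such that the sellers fall into three groups:
\begin{enumerate}
\item at least two sellers who use $F$;
\item sellers, possibly none, who charge $P_M$ with probability one;
\item sellers, possibly none, who follow $F$ up to individual cutoffs.
\end{enumerate}
Every seller earns $P_M(1-\mu)/n$.
\end{theorem}

The first step of the proof holds for sellers of any sizes. It turns the search game into one inequality per seller.

\begin{lemma}\label{basic}
In every NE with reserve price $P_M$:
\begin{enumerate}
\item[(a)] a tie for the lowest price has probability zero;
\item[(b)] no seller charges more than $P_M$, so searchers buy at their first store;
\item[(c)] $\pi_i\ge P_Ms_i$, and
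\begin{equation}\label{best}
p\,\bigl(s_i+\mu\,\alpha_i(p)\bigr)\le\pi_i\quad\text{for }0\le p\le P_M,\quad\text{with equality if }p\in S_i .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The price $P_M$ keeps all searchers who start at $i$, so $\pi_i\ge P_Ms_i>0$. Let $D_i(p)$ be her expected sales at price $p$ if she won every tie. Then
\[
D_i(p)=\sigma_i+\mu\,\alpha_i(p)\quad(p\le P_M),\qquad D_i(p)=\alpha_i(p)\quad(p>P_M).
\]
Here $\sigma_i$ is the expected mass of searchers who reach her, which does not depend on her price. Above $P_M$ she sells only when she is cheapest, and then she sells to everyone. The function $D_i$ is left-continuous, and it is nonincreasing because a price cut loses no buyer. So $pD_i(p)$ is left-continuous and upper semicontinuous.

Her true expected profit at $p$ is at most $pD_i(p)$, with equality outside her rivals' countably many mass points. Left-continuity therefore gives $pD_i(p)\le\pi_i$ for all $p$. Averaging over her own price,
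\[
\pi_i\le \mathbb E\,[\,p_iD_i(p_i)\,]\le\pi_i .
\]
Equality on the right gives $p_iD_i(p_i)=\pi_i$ almost surely. By upper semicontinuity, $pD_i(p)=\pi_i$ on all of $S_i$. In particular her prices are positive, so equality on the left means that she almost surely loses no buyers in a tie. This proves (a).

Let $b$ be the highest point of the supports, say $b\in S_i$. If $b>P_M$, then $b\,\alpha_i(b)=\pi_i>0$, so every rival of $i$ has a mass point at $b$. The same reasoning, applied to a rival, gives $i$ a mass point at $b$. This contradicts (a) and proves (b). Hence $\sigma_i=s_i$, and (c) follows.
\end{proof}

\section{Extended Model}\label{extended}

Now let sizes differ, with the smallest size shared by at least two sellers.

\begin{theorem}\label{several}
Suppose exactly $k\ge2$ sellers have the smallest size. In every NE with reserve price $P_M$:
\begin{enumerate}
\item Every larger seller charges $P_M$ with probability one.
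\item The $k$ smallest sellers play a NE, with the same reserve price, of the market that consists of themselves, all shoppers, and the searchers who start with them. Their strategies are as in Theorem \ref{equal}, with $k$ sellers and shopper fraction $\mu/(\mu+ks_1)$.
\item Seller $i$ earns $n_i\cdot P_M(1-\mu)/N$.
\item Searchers buy at their first store.
\end{enumerate}
\end{theorem}

\section{Unique Smallest Firm}\label{unique}

In the remaining case, seller 1 is strictly smaller than all the others.

\begin{theorem}\label{single}
Suppose $s_1<s_2$. In every NE with reserve price $P_M$:
\begin{enumerate}
\item Every seller with $s_i>s_2$ charges $P_M$ with probability one.
\item The lowest point of the supports is $P_L=P_Ms_2/(s_2+\mu)$.
\item $F_1$ is continuous and has support $[P_L,P_M]$.
\item At least one seller of the second smallest size has support $[P_L,P_M]$, and all who do use the same distribution $F$. It is continuous below $P_M$, has a mass point at $P_M$, and satisfies $F<F_1$ on $(P_L,P_M)$.
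\item Every other seller of that size charges $P_M$ with probability one or follows $F$ up to an individual cutoff.
\item Every seller but the smallest earns $P_M(1-\mu)/N$ per store. The smallest earns $P_L(s_1+\mu)$ in total, which is strictly more per store.
\end{enumerate}
\end{theorem}

\section{Examples}\label{examples}

\subsection{Equilibrium Distribution}

The distributions are determined by the masses placed at $P_M$. The construction below follows the pattern of \cite{Tango,AllPay} and of Section 2.4 and Proposition 4.1 in \cite{Kun}.

\begin{proposition}\label{converse}
Fix $P_M$ and put $\pi_1=P_L(s_1+\mu)$. Up to renumbering sellers of equal size, the NE in the sense of Section \ref{structure} are exactly the following profiles on $[P_L,P_M]$. Seller 1 has no mass at $P_M$, and the others have masses $a_i\in[0,1]$ there, with
\[
a_2=\min_{i\ge2}a_i,\qquad a_i=1\ \text{ if }s_i>s_2,\qquad \prod_{i\ge2}a_i=\frac{s_2-s_1}{s_2+\mu}.
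\]
On $[P_L,P_M)$,
\begin{equation}\label{formulas}
G_i=\max(a_i,G_2)\ \ (i\ge2),\qquad
\prod_{i\ge2}G_i=\frac{\pi_1-ps_1}{\mu p},\qquad
G_1=\frac{(P_M-p)s_2}{\pi_1-ps_1}\,G_2 .
\end{equation}
\end{proposition}

\begin{proof}
Necessity is read off from Section \ref{finish} and from \eqref{best} for seller 1.

For sufficiency, note that $\prod_{i\ge2}\max(a_i,x)$ rises strictly and continuously from $\prod a_i$ to $1$ on $[a_2,1]$. Also, $(\pi_1-ps_1)/(\mu p)$ falls from $1$ to $\prod a_i$ on $[P_L,P_M]$. So \eqref{formulas} defines a unique $G_2$, which falls continuously from $1$ to $a_2$. The ratio $G_1/G_2$ starts at $1$ and is nonincreasing. It tends to $0$ at $P_M$ unless $s_1=s_2$, in which case $a_2=0$. So $G_1$ falls continuously from $1$ to $0$.

Seller 1 earns $\pi_1$ on $[P_L,P_M)$ and no more at $P_M$. For $i\ge2$ and $p\in[P_L,P_M)$, \eqref{identity} gives
\[
\mu p\,\alpha_i(p)=(P_M-p)\,s_2\,G_2(p)/G_i(p)\le(P_M-p)\,s_i ,
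\]
with equality at the prices she uses. So she earns at most $P_Ms_i$, and exactly this on her support. For every seller, prices below $P_L$ earn less than $P_L$ does, and prices above $P_M$ sell nothing.
\end{proof}

\subsection{Four Chains}

Take chains with $1,2,2,3$ stores, $\mu=1/5$ and $P_M=1$. Then $P_L=1/2$, and the largest chain always charges $1$. The masses of the two middle chains are $a_3=a$ and $a_2=1/(4a)$, for any $a\in[1/2,1]$. With $t=3/(2+4a^2)$,
\[
G_2(p)=\sqrt{\frac{3-2p}{4p}}\quad(p\le t),\qquad
G_2(p)=\frac{3-2p}{4ap}\quad(p\ge t),\qquad
G_1(p)=\frac{4(1-p)}{3-2p}\,G_2(p).
\]
Seller 3 has full support when $a=1/2$, always charges $1$ when $a=1$, and has the cutoff $t$ in between. Profit per store is $0.15$ for seller 1 and $0.1$ for the others. If $c\ge1/2$, no searcher gains by continuing after a price that is actually charged.

\section{Discussion}\label{discussion}

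The proof has a simple economic reading. A discount from $P_M$ to $p$ costs a seller $P_M-p$ on each of her searchers. The shopper revenue it brings, per unit of discount, is $K(p)/G_i(p)$, where $K$ is the same for all sellers and is defined in \eqref{key}. Across a range of prices that she skips, $G_i$ stays constant while $K$ falls. So a seller who has stopped competing for shoppers never resumes at a higher price. Every seller who competes must then be willing to post the lowest price, and this condition selects the small chains.

The proof uses the searchers' rule but not its optimality. It therefore does not determine which reserve prices are optimal for searchers, or whether equilibria without a reserve price exist. Both questions are also left open in \cite{Kun}.

\appendix
\section{Proof of the Theorems}

Fix a NE with reserve price $P_M$, for sellers of arbitrary sizes. Let $L$ be the lowest point of the supports. By Lemma \ref{basic}(a), some seller has no mass point at $P_M$. Fix one and call her $m$. In particular, $L<P_M$.

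\subsection{Active Sellers}

Call seller $i$ \emph{active} at $p$ if $G_i(q)<G_i(p)$ for every $q>p$, that is, if she puts positive probability on every interval $[p,q)$. This implies $p\in S_i$.

\begin{lemma}\label{two}
At every $p\in[L,P_M)$, at least two sellers are active and $H(p)>0$.
\end{lemma}

\begin{proof}
Suppose first that $p\in S_i$ for some $i$. By \eqref{best}, $\alpha_i(q)<\alpha_i(p)$ for every $q\in(p,P_M]$. Since $i$ has finitely many rivals, one of them, $j$, is active at $p$. Repeating this with $j$ in place of $i$ gives a second active seller, and also $\alpha_j(p)>0$. Hence $H(p)=\alpha_j(p)G_j(p)>0$.

Now suppose some $x\in(L,P_M)$ lies in no support, and let $p$ be the highest point of the supports below $x$. The two sellers active at $p$ must have mass points there. As $H(p)>0$, they tie for the lowest price with positive probability, contrary to Lemma \ref{basic}(a).
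\end{proof}

\begin{corollary}\label{top}
$P_M\in S_i$ for every $i$, and $\pi_i=P_Ms_i$ for every $i\ne m$.
\end{corollary}

\begin{proof}
The first claim holds because $G_i\ge H>0$ below $P_M$. For $i\ne m$ we have $\alpha_i(P_M)=0$, so \eqref{best} at $P_M$ gives the second.
\end{proof}

\subsection{Single Interval}

For $p\in[L,P_M)$, multiply \eqref{best} by $G_i(p)$ and use \eqref{identity}. Rearranging gives
\begin{equation}\label{key}
K(p):=\frac{\mu p\,H(p)}{P_M-p}\ \le\ \lambda_i(p)\,G_i(p),\quad\text{with equality if }p\in S_i,
\end{equation}
where
\[
\lambda_i(p)=s_i+\frac{\pi_i-P_Ms_i}{P_M-p}.
\]
Each $\lambda_i$ is nondecreasing, because $\pi_i\ge P_Ms_i$. For $i\ne m$ it is the constant $s_i$.

\begin{lemma}\label{interval}
If $x\in S_i$ and $x<P_M$, then $[L,x]\subseteq S_i$.
\end{lemma}

\begin{proof}
The function $K$ is strictly decreasing. Indeed, for $L\le p<q<P_M$, Lemma \ref{two} provides a seller $j\ne m$ who is active at $p$, and then
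\[
K(q)\le s_jG_j(q)<s_jG_j(p)=K(p).
\]
Now take $p\in[L,x]$, and let $q$ be the lowest point of $S_i$ in $[p,x]$. Seller $i$ has no mass in $[p,q)$, so
\[
K(p)\le\lambda_i(p)\,G_i(p)\le\lambda_i(q)\,G_i(q)=K(q).
\]
Hence $q=p$, and so $p\in S_i$.
\end{proof}

\subsection{Profits and Distributions}\label{finish}

Say that a seller \emph{mixes} if she does not charge $P_M$ with probability one. By Corollary \ref{top} and Lemma \ref{interval}, such a seller has support $[L,t_i]\cup\{P_M\}$ for some $t_i\le P_M$.

\paragraph{Supports.}
Seller $m$ has no mass point at $P_M$, so $t_m=P_M$. By Lemma \ref{two}, some $j\ne m$ also has $t_j=P_M$. By \eqref{best}, $\alpha_m$ and $\alpha_j$ are then continuous on $[L,P_M]$, and they are positive below $P_M$. A mass point of any seller below $P_M$ would make one of them jump, so there is no such mass point. In particular, $t_i>L$ for every seller who mixes.

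\paragraph{Sizes and profits.}
Since $\alpha_i(L)=1$, \eqref{best} gives $L(s_i+\mu)\le\pi_i$, with equality if $i$ mixes. Combine this with $\pi_m\ge P_Ms_m$ and with $\pi_i=P_Ms_i$ for $i\ne m$:
\[
\frac{s_m}{s_m+\mu}\ \le\ \frac{L}{P_M}\ \le\ \frac{s_i}{s_i+\mu}\qquad(i\ne m),
\]
with equality on the right if $i$ mixes, as $j$ does. The ratio $s/(s+\mu)$ is strictly increasing in $s$. So, after renumbering sellers of equal size, $m=1$ and $j=2$. Moreover $L=P_L$, no seller with $s_i>s_2$ mixes, and
\begin{equation}\label{rent}
\pi_1=P_L(s_1+\mu)=P_Ms_1+(P_M-P_L)(s_2-s_1).
\end{equation}

\paragraph{Distributions.}
If $i\ge2$ mixes, \eqref{key} gives $s_2G_i=K=s_2G_2$ on her support below $P_M$. So she either uses $F_2$ or follows $F_2$ up to the cutoff $t_i$. For seller 1, \eqref{key} and \eqref{rent} give
\begin{equation}\label{compare}
s_2\,G_2(p)=\Bigl(s_2+(s_2-s_1)\,\frac{p-P_L}{P_M-p}\Bigr)G_1(p)\qquad(P_L\le p<P_M).
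\end{equation}

\paragraph{Theorems \ref{equal} and \ref{several}.}
Let $s_1=s_2$. Then \eqref{compare} gives $F_1=F_2=:F$, which has no mass points, and \eqref{rent} gives $\pi_1=P_Ms_1$. When all sizes are equal, this completes Theorem \ref{equal}.

For Theorem \ref{several}, only item 2 remains. Remove the larger sellers and the searchers who start with them. This leaves a smallest seller's profit unchanged at every price. Below $P_M$, the removed sellers take no shoppers from her. At or above $P_M$, one of sellers 1 and 2 is a rival who is almost surely cheaper, so in both markets she earns $P_Ms_1$ at $P_M$ and nothing above it. The smallest sellers therefore play a NE of the reduced market. After rescaling the mass of buyers to one, Theorem \ref{equal} applies to it.

\paragraph{Theorem \ref{single}.}
Let $s_1<s_2$ and put $F=F_2$. Then \eqref{compare} gives $F<F_1$ on $(P_L,P_M)$. By \eqref{rent}, $\pi_1>P_Ms_1$, so seller 1 earns more than $P_M(1-\mu)/N$ per store. By \eqref{best} at $P_M$, the same inequality gives $\alpha_1(P_M)>0$, so every other seller has a mass point at $P_M$. The remaining items were shown above. \qed

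\end{document}
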